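# On the Asymptotic Price of Interval Based Stopping for Fixed Confidence MABs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close a fixed confidence best arm identification algorithm can come to the information-theoretic lower bound, as the error probability vanishes, if it terminates when per-arm intervals separate. The sampling rule is arbitrary, and the intervals need not cover the arm means. We require only that, to first order, the interval of an arm shrinks as the arm is pulled and does not depend on the other arms.

For $K\ge3$ arms from any regular one-parameter exponential family, we prove that every sound algorithm of this kind is asymptotically suboptimal on almost every instance. For unit variance Gaussian arms, we also determine the order of the loss. The best worst-case ratio to the lower bound is $1+\Theta(K^{-1/2})$ when the first-order intervals are deterministic and the same for all arms. Without this restriction, it lies between $1+\Omega(K^{-3/2})$ and $1+O(K^{-3/2}\log K)$.

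## 1 Introduction

In best arm identification (BAI), a learner samples the arms of a multi-armed bandit (MAB) in order to find the one with the largest mean. In the fixed confidence version, its answer may be wrong with probability at most $\delta$. The optimal expected number of pulls grows as $T^*(\boldsymbol\mu)\log(1/\delta)$ when $\delta\downarrow0$, for an explicit instance-dependent constant $T^*(\boldsymbol\mu)$ (Garivier and Kaufmann 2016).

Two kinds of stopping rule are in common use:

(i) generalized likelihood ratio (GLR) tests, which attain this constant under suitable sampling, and

(ii) separation of per-arm intervals, as in LUCB (Kalyanakrishnan et al. 2012) and KL-LUCB (Kaufmann and Kalyanakrishnan 2013).

The work closest to ours is Kejriwal, Karamchandani, and Nair (2025), who study the second kind asymptotically. On Gaussian instances, they bound the sample complexities of LUCB and of their LUCB Greedy by $6\alpha$ and $4\alpha$ times the optimum, where $\alpha>1$ is a hyperparameter. It is natural to ask whether better intervals and better sampling could bring these factors down to one.

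The negative evidence we know of concerns particular constructions. LUCB itself is known to be asymptotically suboptimal (see, for example, Jourdan and Azize 2025). Concentrating each arm separately is known to cost a factor of two in the stopping threshold (Jourdan, Degenne, and Kaufmann 2023). However, a sound algorithm does not need each interval to cover its mean. Indeed, the optimal test for two unit variance Gaussian arms (Kaufmann, Cappé, and Garivier 2016) can be read as the separation of two narrowed intervals.

In this paper, we allow any sampling rule and any intervals that are asymptotically nested and local to each arm (Definition 1). We obtain three results for this class.

- **The factor cannot be one.** For $K\ge3$ and any regular one-parameter exponential family, a sound algorithm attains $T^*(\boldsymbol\mu)$ only on a Lebesgue-null set of instances. To our knowledge, this is the first impossibility result for interval based stopping that assumes neither coverage nor a particular sampling rule.
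- **The best Gaussian factor for symmetric intervals is $1+\Theta(K^{-1/2})$.** Here $K\ge3$, and *symmetric* means that the first-order intervals are deterministic and ignore arm labels, as in LUCB. We give an algorithm with factor at most $1+1/(8+3\sqrt{K-1})<1.082$. It is sound, although its intervals are too narrow to have coverage $1-\delta$.
- **Randomizing the widths changes the exponent.** Without symmetry, the best Gaussian factor exceeds one by order $K^{-3/2}$, up to a factor $\log K$ that we leave open.

Section 2 sets up the model and the class of algorithms. Section 3 presents the lower bounds, and Section 4 the algorithm. Complete proofs are in the supplementary material that follows the references.

## 2 Problem Formulation

There are $K$ arms with independent i.i.d. reward sequences and means $\boldsymbol\mu=(\mu_1,\dots,\mu_K)$. The best arm is unique. In the analysis we label it $1$ and write $\Delta_i=\mu_1-\mu_i$. Unless stated otherwise, rewards come from a regular one-parameter exponential family, with means in an open interval and KL divergence $d(\cdot,\cdot)$.

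An algorithm is *sound*, or $\delta$-PC, if for every $\delta$ and every instance it returns a wrong arm with probability at most $\delta$. Let $t(\delta)$ be its stopping time and $N_i(t)$ the number of pulls of arm $i$ by time $t$. We write
$$\Lambda=\log(1/\delta),\qquad n_i=N_i(t(\delta))/\Lambda,\qquad k=K-1 .$$
All instances and all $\delta$ are placed on one probability space. It carries the random seed of the algorithm and, for each arm, an i.i.d. uniform sequence that generates the rewards by the quantile transform.

### 2.1 Lower Bound

For means $a>b$ and counts $n,m\ge0$, let
$$g(a,n;b,m)=\min_x\,\{n\,d(a,x)+m\,d(b,x)\}.$$
When $n+m>0$, the minimizer is $x=(na+mb)/(n+m)$. Let $\mathcal F(\boldsymbol\mu)$ be the set of $\boldsymbol n\in[0,\infty)^K$ such that $g(\mu_1,n_1;\mu_i,n_i)\ge1$ for all $i\neq1$.

**Theorem 1** (Garivier and Kaufmann 2016). *Every sound algorithm satisfies*
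$$\liminf_{\delta\to0}\frac{\mathbb E[t(\delta)]}{\Lambda}\ \ge\ T^*(\boldsymbol\mu)=\min_{\boldsymbol n\in\mathcal F(\boldsymbol\mu)}\sum_i n_i .$$

The minimizer $\boldsymbol n^*(\boldsymbol\mu)$ is unique and makes every constraint tight (see Lemma 1).

For 1-Gaussian (unit variance) arms, it is convenient to work with the scaled variances $v=2/n_1$ and $u_i=2/n_i$. The constraints become $v+u_i\le\Delta_i^2$, so
$$\frac{T^*(\boldsymbol\mu)}2=\min_{0<v<\min_{i\ne1}\Delta_i^2}\Big\{\frac1v+\sum_{i\ne1}\frac1{\Delta_i^2-v}\Big\}.\tag{1}$$
The minimizer $v^*$ is characterized by the balance equation (cf. Glynn and Juneja 2004)
$$\sum_{i\ne1}\omega_i^2=1,\qquad\text{where}\quad\omega_i=\frac{n_i^*}{n_1^*}=\frac{v^*}{\Delta_i^2-v^*}.\tag{2}$$
We measure an algorithm $\mathcal A$ by its worst ratio over $K$-armed 1-Gaussian instances,
$$\rho(\mathcal A)=\sup_{\boldsymbol\mu}\ \limsup_{\delta\to0}\frac{\mathbb E[t(\delta)]}{T^*(\boldsymbol\mu)\Lambda}.$$

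### 2.2 Interval Based Algorithms

An *interval system* gives endpoints $L_i(a,n),U_i(a,n)\in[-\infty,\infty]$ for arm $i$, when its mean is $a$ and it has been pulled $n\Lambda$ times. The endpoints are jointly measurable and have two properties.

- **Locality.** They may depend on $a$, $n$, $i$, $K$, $\delta$, the seed and the reward sequence of arm $i$. They do not depend on the means or rewards of other arms.
- **Nestedness.** $L_i$ is nondecreasing and $U_i$ is nonincreasing in $n>0$.

The system is *symmetric* if it is non-random and does not depend on $i$. Dependence on the true mean is allowed because the system is used only in the analysis, where it describes the intervals of an algorithm to first order.

**Definition 1.** An algorithm is *interval based* if there is an interval system with the following property. Fix any instance, with best arm $j$, and any $\eta\in(0,1)$. Then, outside an event whose probability vanishes as $\delta\to0$, terminal counts $\boldsymbol n\in[\eta,1/\eta]^K$ satisfy
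$$L_j(\mu_j,(1+\eta)n_j)\ \ge\ U_i(\mu_i,(1+\eta)n_i)\quad\text{for all }i\ne j,\tag{S}$$
$$L_j(\mu_j,(1-\eta)n_j)\ <\ U_i(\mu_i,(1-\eta)n_i)\quad\text{for some }i\ne j.\tag{O}$$
The algorithm is *symmetric* if the system can be chosen symmetric.

In words, the intervals are separated just after termination, and some overlap remains just before it. Any sound algorithm that stops at the first separation of nested per-arm confidence sequences, and returns the separated arm, is interval based.

LUCB, LUCB Greedy and KL-LUCB are symmetric interval based algorithms. For counts in $[\eta\Lambda,\Lambda/\eta]$, the law of large numbers puts their endpoints uniformly within $o(1)$ of $a\pm\sqrt{2/n}$, or of the endpoints of $\{x:n\,d(a,x)\le1\}$. These limits are strictly monotone in $n$, which gives (S) and (O). The same reasoning applies after changing the sampling rule or rescaling the widths.

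Some form of nestedness is needed for the class to be a restriction. Otherwise, an interval could be $\mathbb R$ at odd counts and a point at even counts, and the sampling rule could trigger termination at will.

## 3 An Asymptotic View of Interval Based Stopping

### 3.1 Heuristic Calculations

We first explain the obstruction informally, for Gaussian arms. Describe an arm by its mean and scaled variance. An optimal algorithm terminates with the best arm in a state $(a,v)$ and a rival in a state $(b,u)$ such that $v+u=\Delta^2$, where $\Delta=a-b$. Suppose that the two intervals just touch at every such pair of states, so that $L=U$.

The states $(a+\epsilon,\,v+2\Delta\epsilon)$ and $(b+\epsilon,\,u-2\Delta\epsilon)$ form a second such pair, with endpoints $L'=U'$. Now exchange the rivals. In both crossed pairs, the squared gap exceeds the total variance:
$$(\Delta-\epsilon)^2-(v+u-2\Delta\epsilon)=(\Delta+\epsilon)^2-(v+2\Delta\epsilon+u)=\epsilon^2 .$$
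Both crossed pairs should therefore be strictly separated. This gives the impossible cycle $L=U<L'=U'<L$.

With two arms, optimality forces $v=\Delta^2/2$, so these configurations do not all arise. A third arm lets $v$ vary while $a$ and $b$ stay fixed.

### 3.2 Formal Asymptotic Results

**Theorem 2.** *Let $K\ge3$, and fix a regular one-parameter exponential family. For every sound interval based algorithm,*
$$\limsup_{\delta\to0}\frac{\mathbb E[t(\delta)]}{\log(1/\delta)}>T^*(\boldsymbol\mu)\qquad\text{for Lebesgue-almost every }\boldsymbol\mu .$$

The cycle above is the familiar forbidden pattern of interval orders (Fishburn 1970). The difficulty in using it is that only one rival needs to touch the best arm at termination, and the algorithm chooses which one, possibly at random. We therefore construct arbitrarily long families of configurations in which any two members form the cycle. A density argument in the style of Steinhaus (1920) finds these families inside any set of positive measure.

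**Remark 1.** The GLR condition $g(a,n;b,m)\ge1$ holds exactly when, for every $\lambda\in(0,1)$, the intervals $\{x:n\,d(a,x)<\lambda\}$ and $\{x:m\,d(b,x)<1-\lambda\}$ are disjoint. Thus the GLR rule is a conjunction of a continuum of interval rules. No finite conjunction can replace it.

**Corollary 2.1.** *Theorem 2 also holds for algorithms that wait for finitely many interval systems to separate, meaning that (S) holds for all of the systems and (O) for at least one.*

For Gaussian arms, we can bound the loss from below.

**Theorem 3.** *Let $K\ge3$ and $c=10^{-10}$. Let $\mathcal A$ be interval based and sound on 1-Gaussian instances. Then*
$$\rho(\mathcal A)\ge1+\frac{c}{k(1+\sqrt k)} .$$
*If $\mathcal A$ is symmetric, then $\rho(\mathcal A)\ge1+c/(1+\sqrt k)$.*

We have not optimized $c$. The next section shows that both exponents of $k$ are correct.

## 4 A Near-Optimal Interval Based Algorithm

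### 4.1 Heuristic Calculations

At the optimal allocation, all rivals meet the GLR condition simultaneously. Termination can therefore be triggered by a single rival, provided that its separation from the best arm implies its own GLR condition. By (2), some rival has $\omega_i\le1/\sqrt k$. Against this rival, the best arm contributes little of the variance, so its lower width can be very small.

To quantify this, fix $q\in(0,1]$, and define $y$ and $\gamma\in(0,\sqrt2-1]$ by
$$y=\sqrt{\frac q{1+q}}=\frac{2\gamma}{1+\gamma^2}.$$
Then
$$(1-x^2)-(1-\gamma x)^2=(1+\gamma^2)\,x\,(y-x).\tag{3}$$
Multiply the usual lower width by $\gamma$ and keep the usual upper width. Separation then reads $\gamma\sqrt v+\sqrt u\le\Delta$. By (3) with $x=\sqrt v/\Delta$, it implies $v+u\le\Delta^2$ whenever $x\le y$. At the optimal allocation, this condition is $\omega_i\le q$.

A rival with the usual upper width pays a relative overhead of order $q$, and we may take $q$ of order $1/\sqrt k$. The total overhead falls further if only a few randomly chosen arms, called *sentinels*, carry an upper width.

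### 4.2 The Sentinel Algorithm

The algorithm uses a pilot phase, a planned allocation and a fallback, following Jin et al. (2024). Unequal lower and upper confidence bounds appear earlier in LUCB++ (Simchowitz, Jamieson, and Recht 2017). Our construction is meant to test the sharpness of Theorem 3, and is not tuned for moderate $\delta$.

The inputs are $\delta$, $q$ and a set $\mathcal S$ of at least two sentinels. Put
$$P=\lceil\sqrt\Lambda\rceil,\quad Q=P+\lceil\Lambda^2\rceil,\quad\epsilon=\Lambda^{-1/8},\quad\beta=\log\frac{2KQ^2}\delta,\quad w(N)=\sqrt{\frac{2\beta}N}.$$
Let $\hat\mu_i(N)$ be the mean of the first $N$ rewards of arm $i$, and let $\bar\mu_i=\hat\mu_i(P)$. After $N$ pulls, the arm is *on track* if $|\hat\mu_i(N')-\bar\mu_i|\le\epsilon$ for all $P\le N'\le N$. Its interval depends on no other arm's rewards, and equals

- $[\,\bar\mu_i-\epsilon-\gamma w(N),\ \bar\mu_i+\epsilon+\mathbf 1\{i\in\mathcal S\}w(N)\,]$ if $P<N<Q$ and the arm is on track;
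- $\hat\mu_i(N)\pm\sqrt{2\log(8KN^2/\delta)/N}$ if $N>Q$;
- $\mathbb R$ otherwise.

**Algorithm 1: Sentinel**

*After every pull, if the lower endpoint of some arm is at least all the other upper endpoints, stop and return that arm.* Until then, sample as follows.

1. Pull every arm $P$ times. Let $j=\arg\max_i\bar\mu_i$, and put $D_i=\bar\mu_j-\bar\mu_i-2\epsilon$ for $i\ne j$. If some $D_i\le0$, go to Step 4.
2. Let $v$ solve (2) for the gaps $D_i$. Let $b\in\mathcal S\setminus\{j\}$ maximize $D_b$. Put $r_j=\min\{\sqrt v,\,yD_b\}$, and for $i\ne j$ put
$$r_i=\begin{cases}\min\{\sqrt{D_i^2-v},\ D_i-\gamma r_j\}&i\in\mathcal S,\\ \sqrt{D_i^2-v}&i\notin\mathcal S.\end{cases}$$
The target count of each arm $i$ is $\lceil2\beta/r_i^2\rceil$. If some target lies outside $(P,Q)$, go to Step 4.
3. Bring the arms to their targets one after another, with arm $b$ last. If an arm goes off track, go to Step 4 immediately.
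4. Bring the arms to $Q$ pulls one after another, starting with the off-track arm if there is one. Then sample in round robin.

### 4.3 Formal Asymptotic Results for Sentinel

**Theorem 4.** *Algorithm 1 is interval based, and it is sound on all 1-subGaussian instances.*

*(a) Let $K\ge2$, $\mathcal S=\{1,\dots,K\}$ and $q=1/\sqrt k$. Then the algorithm is symmetric, and*
$$\rho\le1+\frac1{8+3\sqrt k}.$$
*It attains $T^*(\boldsymbol\mu)$ on every 1-Gaussian instance whose gaps are all equal.*

*(b) Let $K\ge5$ and $q=2/\sqrt k$, and let $\mathcal S$ be a uniformly random set of $\lceil2\log_2K\rceil$ arms. Then*
$$\rho\le1+\frac{2\lceil2\log_2K\rceil}{3K\sqrt k}+\frac{\sqrt k}{2K^2}.$$

The last claim in (a) shows that Theorem 2 needs $K\ge3$, and that "almost every" cannot be replaced by "every". Combining Theorems 3 and 4 gives the following.

**Corollary 4.1.** *The infimum of $\rho$ over sound symmetric interval based algorithms is $1$ for $K=2$, and $1+\Theta(K^{-1/2})$ for $K\ge3$. Over all sound interval based algorithms with $K\ge3$, it lies between $1+\Omega(K^{-3/2})$ and $1+O(K^{-3/2}\log K)$.*

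# Supplementary Material

## A Proofs of Theorem 2 and Corollary 2.1

### A.1 Terminal Allocations

Let $\Omega=\{(a,b,n):a>b,\ n>1/d(a,b)\}$. For $n>0$, as $m$ increases from $0$ to $\infty$, the function $g(a,n;b,m)$ increases strictly from $0$ to $n\,d(a,b)$. Each $z=(a,b,n)\in\Omega$ therefore determines a unique $m=m(a,b,n)$ with $g=1$. We identify $\Omega$ with the surface $\{g=1\}$, and write $|\cdot|$ for Lebesgue measure on $\Omega$.

**Lemma 1.** *The minimizer $\boldsymbol n^*$ is unique, and $n_i^*=m(\mu_1,\mu_i,n_1^*)$ for $i\neq1$. If $K\ge3$, preimages of null sets under the map $z_i(\boldsymbol\mu)=(\mu_1,\mu_i,n_1^*(\boldsymbol\mu))$ are null.*

*Proof.* By the implicit function theorem, $m$ is analytic and $\partial_nm=-d(a,x)/d(b,x)<0$. It follows that the weighted mean $x\in(b,a)$ has positive derivative in $n$, and hence that $\partial_n^2m>0$. Also, $m\to\infty$ as $n\downarrow1/d(a,b)$.

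Thus $n+\sum_{i\ne1}m(\mu_1,\mu_i,n)$ has positive second derivative and diverges at both ends of its domain. Its minimizer $n_1^*$ is unique and analytic in $\boldsymbol\mu$.

Take $j\notin\{1,i\}$ and fix every mean except $\mu_j$. Since $n_1^*>1/d(\mu_1,\mu_j)\to\infty$ as $\mu_j\uparrow\mu_1$, the analytic map $\mu_j\mapsto n_1^*$ is nonconstant. Its critical points are isolated, so its preimages of null sets are null. Fubini's theorem completes the proof. ∎

The next lemma uses the standard change of measure of Lai and Robbins (1985).

**Lemma 2.** *Suppose that a sound algorithm has $\limsup_{\delta\to0}\mathbb E[t(\delta)]/\Lambda\le C<\infty$ on $\boldsymbol\mu$. Then the laws of $\boldsymbol n$ are tight as $\delta\to0$. Every weak limit is supported on $\mathcal F(\boldsymbol\mu)$ and satisfies $\mathbb E\sum_in_i\le C$.*

*Proof.* Tightness follows from Markov's inequality, and the bound on the mean from Fatou's lemma.

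Let $\boldsymbol n^\circ\notin\mathcal F(\boldsymbol\mu)$. Move the two means in a violated constraint to the minimizer $x$, and perturb slightly. This gives an instance $\boldsymbol\lambda$ whose unique best arm is not arm 1, with $\sum_in_i^\circ d(\mu_i,\lambda_i)<1$. Choose $\eta>0$ and a bounded neighbourhood $V$ of $\boldsymbol n^\circ$ on which this sum is at most $1-2\eta$.

Apply the strong law to the log-likelihood ratios of each arm. On $\{\boldsymbol n\in V\}$, the terminal log-likelihood ratio of $\boldsymbol\mu$ to $\boldsymbol\lambda$ is then at most $(1-\eta)\Lambda$, outside an event of probability $o(1)$. Returning arm 1 has probability at most $\delta$ under $\boldsymbol\lambda$, and returning another arm has probability at most $\delta$ under $\boldsymbol\mu$. Hence
$$\mathbb P_{\boldsymbol\mu}(\boldsymbol n\in V)\le e^{(1-\eta)\Lambda}\delta+\delta+o(1)\to0 .\qquad∎$$

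### A.2 Families of Conflicting Configurations

Let $\theta(\cdot)$ be the natural parameter as a function of the mean. We use the standard identities
$$\partial_ad(a,x)=\theta(a)-\theta(x),\qquad\partial_xd(a,x)=\theta'(x)(x-a),$$
$$(\theta(a)-\theta(x))(a-x)=d(a,x)+d(x,a).$$
With $x=(na+mb)/(n+m)$, consider the smooth vector field
$$\dot a=\dot b=1,\qquad\dot n=-n\,\frac{\theta(a)-\theta(x)}{d(a,x)},\qquad\dot m=-m\,\frac{\theta(b)-\theta(x)}{d(b,x)}.$$
By the envelope theorem, the derivatives of $g$ along $(\dot a,\dot n)$ and along $(\dot b,\dot m)$ both vanish. In particular, the field is tangent to $\{g=1\}$. Let $(a_s,n_s;b_s,m_s)$ be its local flow from $z\in\Omega$, and put
$$\phi_z(s,s')=g(a_s,n_s;b_{s'},m_{s'}).$$

**Lemma 3.** *For every compact $H\subset\Omega$, there is $s_0>0$ such that $\phi_z(s,s')>1$ for all $z\in H$ and all distinct $s,s'\in[0,s_0]$.*

*Proof.* On the diagonal $s=s'$, we have $\phi=1$ and $\partial_1\phi=0$. Let $\tilde x$ be the weighted mean of $(a_s,n_s)$ and $(b_{s'},m_{s'})$. Then
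$$\partial_1\phi=n_s(\theta(a_s)-\theta(\tilde x))+\dot n_s\,d(a_s,\tilde x),$$
which depends on $s'$ only through $\tilde x$. On the diagonal, the identities above give
$$\frac{\partial(\partial_1\phi)}{\partial\tilde x}=n\,\theta'(x)\frac{d(x,a)}{d(a,x)}>0,\qquad\frac{\partial\tilde x}{\partial s'}=\frac{m+\dot m(b-x)}{n+m}=-\frac m{n+m}\frac{d(x,b)}{d(b,x)}<0 .$$
So $\partial_2\partial_1\phi<0$ on the diagonal. Differentiating $\partial_1\phi(s,s)=0$ shows that $\partial_1^2\phi=-\partial_2\partial_1\phi>0$ there.

By compactness, there is $s_0>0$ such that $\partial_1^2\phi_z>0$ on $[0,s_0]^2$ for all $z\in H$. Thus $\phi_z(\cdot,s')$ is strictly convex, with minimum value $1$ at $s'$. ∎

### A.3 Touching Is Rare

For the rest of Section A, $\delta$ runs through $1/2,1/3,\dots$. Fix an interval system and an arm $i\ne1$. For $z=(a,b,n)\in\Omega$ and $m=m(a,b,n)$, define
$$p_{i,\delta}(z,\eta)=\mathbb P\big(L_1(a,(1-\eta)n)<U_i(b,(1-\eta)m)\big).$$
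This is nondecreasing in $\eta$. Let $G_i$ be the set of $z$ such that, for every $\eta>0$,
$$\mathbb P\big(L_1(a,(1+\eta)n)\ge U_i(b,(1+\eta)m)\big)\to1 .$$
It suffices to check rational $\eta$, so $G_i$ is Borel.

**Lemma 4.** *If $\pi$ is an absolutely continuous probability measure with $\pi(G_i)=1$, then*
$$\lim_{\eta\downarrow0}\ \limsup_{\delta\to0}\int p_{i,\delta}(z,\eta)\,\pi(dz)=0 .$$

*Proof.* Up to an arbitrarily small mass, $\pi$ lives on a compact set $H\subset G_i$ on which its density is bounded. It therefore suffices to prove the claim for Lebesgue measure on such a set $H$.

Fix an integer $R\ge2$ and $0<\epsilon\le s_0/R$. For $1\le j,l\le R$, let $\Psi_{jl}(z)$ be the configuration $(a_{j\epsilon},n_{j\epsilon};b_{l\epsilon},m_{l\epsilon})$ with both counts divided by $\phi_z(j\epsilon,l\epsilon)$. Since $g$ is homogeneous of degree one in the counts, $\Psi_{jl}(z)\in\Omega$ for small $\epsilon$.

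As $\epsilon\to0$, each $\Psi_{jl}$ tends to the identity in $C^1$ on a neighbourhood of $H$. It is thus eventually injective on $H$, and its Jacobian tends uniformly to one. Moreover, $\Psi_{jl}(H)$ lies in a shrinking neighbourhood of the compact set $H$, so $|\Psi_{jl}(H)\setminus H|\to0$. Consequently, the set
$$H_\epsilon=\{z\in H:\Psi_{jl}(z)\in H\text{ for all }j,l\}$$
satisfies $|H\setminus H_\epsilon|\to0$, and $|H\setminus\Psi_{jj}(H_\epsilon)|\to0$ for each $j$.

Fix $\epsilon$ small enough that the Jacobians are at most $2$. By Lemma 3 and compactness, for all sufficiently small $\eta$,
$$(1+\eta)/\phi_z(j\epsilon,l\epsilon)\le1-\eta\qquad(z\in H,\ j\ne l).$$
For $z\in H_\epsilon$, write
$$L^{(j)}=L_1(a_{j\epsilon},(1-\eta)n_{j\epsilon}),\qquad U^{(j)}=U_i(b_{j\epsilon},(1-\eta)m_{j\epsilon}).$$
Since $\Psi_{jl}(z)\in G_i$, nestedness shows that $L^{(j)}\ge U^{(l)}$ for all $j\ne l$, with probability tending to one. On this event, at most one index $j$ has $L^{(j)}<U^{(j)}$. Indeed, two such indices would give
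$$L^{(j)}<U^{(j)}\le L^{(l)}<U^{(l)}\le L^{(j)}.$$
Hence $\limsup_\delta\sum_{j=1}^Rp_{i,\delta}(\Psi_{jj}(z),\eta)\le1$ for every $z\in H_\epsilon$.

For each $j$, a change of variables gives
$$\int_Hp_{i,\delta}(z,\eta)\,dz\le|H\setminus\Psi_{jj}(H_\epsilon)|+2\int_{H_\epsilon}p_{i,\delta}(\Psi_{jj}(z),\eta)\,dz .$$
Averaging over $j$ and applying the reverse Fatou lemma, we get
$$\lim_{\eta\downarrow0}\limsup_{\delta\to0}\int_Hp_{i,\delta}(z,\eta)\,dz\le\max_j|H\setminus\Psi_{jj}(H_\epsilon)|+\frac{2|H|}R .$$
Let $\epsilon\to0$, and then $R\to\infty$. ∎

### A.4 Completing the Proofs

*Proof of Theorem 2.* By relabelling, it suffices to treat instances with best arm 1. Let $Z$ be the Borel set of such instances on which $\boldsymbol n\to\boldsymbol n^*(\boldsymbol\mu)$ in probability. By Lemmas 1 and 2, $Z$ contains every such instance with $\limsup\mathbb E[t(\delta)]/\Lambda\le T^*(\boldsymbol\mu)$. We show that $Z$ is null.

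Fix $\boldsymbol\mu\in Z$ and $\eta\in(0,1)$. For sufficiently small $\eta'$, with probability tending to one, every arm $i$ satisfies
$$n_i\in[\eta',1/\eta'],\qquad(1-\eta)n_i^*\le(1-\eta')n_i,\qquad(1+\eta')n_i\le(1+\eta)n_i^* .$$
Apply Definition 1 with $\eta'$ and use nestedness. Since $\eta$ is arbitrary, (S) gives $z_i(\boldsymbol\mu)\in G_i$ for every $i\ne1$. Likewise, (O) gives
$$\liminf_{\delta\to0}\sum_{i\ne1}p_{i,\delta}(z_i(\boldsymbol\mu),\eta)\ge1\qquad\text{for every }\eta\in(0,1).\tag{4}$$

Suppose that $Z$ is not null, and draw $\boldsymbol\mu$ uniformly from a bounded subset of positive measure. By Lemma 1, the law $\pi_i$ of $z_i(\boldsymbol\mu)$ is absolutely continuous, and $\pi_i(G_i)=1$. Fatou's lemma and (4) yield
$$\sum_{i\ne1}\limsup_{\delta\to0}\int p_{i,\delta}(z,\eta)\,\pi_i(dz)\ge1\qquad\text{for every }\eta\in(0,1).$$
This contradicts Lemma 4. ∎

*Proof of Corollary 2.1.* Define $G_i$ and $p_{i,\delta}$ separately for each system. Condition (S) puts $z_i(\boldsymbol\mu)$ in the set $G_i$ of every system. Inequality (4) holds with the sum taken over arms and systems. This sum is finite, and Lemma 4 applies to each term. ∎

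## B Proof of Theorem 3

Put $\xi_0=1/(1+\sqrt k)\le\sqrt2-1$ and $\zeta=10^{-4}$. Let $\kappa=c$ in the symmetric case, and $\kappa=c/k$ in general. Suppose, for a contradiction, that $\rho(\mathcal A)\le1+\kappa\xi_0$.

We write the endpoints in terms of scaled variances:
$$L[a,v]=L_1(a,2/v),\qquad U_i[b,u]=U_i(b,2/u).$$
Thus $L$ is nonincreasing in $v$, and $U_i$ is nondecreasing in $u$.

The proof uses finitely many fixed instances, all with best arm 1. Pass to a sequence $\delta\to0$ along which the terminal counts converge in law on each of them. The *failure probability* of an event will mean the $\limsup$, along this sequence, of the probability of its complement.

### B.1 Consequences of Near-Optimality

By Lemma 2, each limit law satisfies $\sigma_i:=\Delta_i^2-v-u_i\ge0$ for all $i\neq1$. Define
$$W=\frac{(v-v^*)^2}{v\,v^*}+v^*\sum_{i\ne1}\frac{\sigma_i}{\Delta_i^4}.$$
Every term of the objective in (1) is convex, and the derivative of the objective vanishes at $v^*$. The term $1/v$ exceeds its tangent at $v^*$ by $(v-v^*)^2/(v\,v^{*2})$. Also, $1/u_i-1/(\Delta_i^2-v)\ge\sigma_i/\Delta_i^4$. Together, these facts give
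$$W\le\frac{v^*}2\Big(\sum_in_i-T^*\Big).$$
By (2) and Cauchy–Schwarz, $v^*T^*/2=1+\sum_i\omega_i\le1/\xi_0$. Hence $\mathbb E W\le\kappa$ under each limit law. Note that $W<\zeta^2/2$ implies $|v-v^*|<\zeta v^*$.

We pass from limit laws to intervals as follows. Suppose that the limit law gives probability at least $1-p$ to an open set defined by strict bounds on $v$ and the $u_i$. Use the portmanteau theorem, and let $\eta\downarrow0$ in Definition 1. By nestedness, we may then substitute the upper bounds into (O), or the lower bounds into (S), with failure probability at most $p$.

**Lemma 5 (overlap).** *For each instance, the following event has failure probability at most $0.04$:*
$$L[\mu_1,(1+\zeta)v^*]<U_i[\mu_i,\Delta_i^2-(1-\zeta)v^*]\quad\text{for some }i\ne1 .$$

*Proof.* If $W<\zeta^2/2$, then $v<(1+\zeta)v^*$ and $u_i\le\Delta_i^2-v<\Delta_i^2-(1-\zeta)v^*$ for all $i\ne1$. Apply (O). By Markov's inequality, the failure probability is at most $2\kappa/\zeta^2\le0.02$. ∎

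**Lemma 6 (separation).** *Let $D=a-b>0$, and let $\bar v$ satisfy $\xi:=\bar v/D^2\in[\xi_0/4,1/2)$. Then the following event has failure probability at most $0.04$:*
$$L[a,(1-\zeta)\bar v]\ge U_i[b,D^2-(1+2\zeta)\bar v]\quad\text{for all }i\ne1 .$$

*Proof.* Let $h\ge1$ be the largest integer with $h\le k-1$ and $h<((1-\xi)/\xi)^2$. The largest integer strictly below a number $X>1$ is at least $X/2$. Also, $(k-1)\xi_0^2=(\sqrt k-1)/(\sqrt k+1)>0.17$. Therefore
$$h\xi^2\ge\min\{(k-1)\xi_0^2/16,\ 1/8\}\ge1/100 .$$

Choose a group of $h$ rivals. Give them mean $b$, and give arm 1 mean $a$. At the value $\bar v$, the group contributes $h\xi^2/(1-\xi)^2<1$ to the sum in (2). We can thus choose a common mean for the remaining $k-h\ge1$ rivals so that $v^*=\bar v$.

On this instance, (S) gives the required inequality for a group member $i$ whenever $|v-\bar v|<\zeta\bar v$ and $\sigma_i<\zeta\bar v$. Each group member with $\sigma_i\ge\zeta\bar v$ contributes at least $\xi^2\zeta\ge\zeta/(100h)$ to $W$.

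In the symmetric case, the inequality for one arm implies it for all. If $W<\zeta^2/2$, then $W<\zeta/100$, so some group member qualifies. The failure probability is at most $2\kappa/\zeta^2=0.02$.

In the general case, if $W<\zeta^2/(2h)$, then every group member qualifies. Cover the rivals by $\lceil k/h\rceil\le2k/h$ groups, using one instance for each. The total failure probability is at most $(2k/h)(2h\kappa/\zeta^2)=0.04$. ∎

### B.2 The Cycle

We apply Lemma 5 three times and Lemma 6 four times, always with deterministic parameters. The seven events lie in one probability space, and $7\times0.04<1$. They therefore hold simultaneously for some $\delta$ and some outcome, which we now fix.

Consider the instance $(0,-1,-2\Gamma,\dots,-2\Gamma)$. By (2), $v^*\uparrow1/2$ as $\Gamma\to\infty$. Choose $\Gamma$ large enough that $(1-\zeta)v^*\ge1/2-\zeta$ and $\xi_0\Gamma^2\ge4$. Put $A=L[0,\frac12+\zeta]$. Lemma 5 and nestedness leave two cases. In both, we use the fact that an instance with all gaps equal to $\Delta$ has $v^*=\xi_0\Delta^2$.

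**Case 1: $A<B:=U_2[-1,\frac12+\zeta]$.** Let $\epsilon=0.0245$ and $\Delta=\sqrt{0.45/\xi_0}\ge1.04$. Apply Lemma 5 to the instance with best mean $-\epsilon$ and all gaps $\Delta$. For some $i$,
$$A':=L[-\epsilon,\ 0.45+\zeta]\ <\ B':=U_i[-\epsilon-\Delta,\ \Delta^2-0.45+\zeta].$$

Apply Lemma 6 with $(a,b,\bar v)=(-\epsilon,-1,0.451)$, for which $0.47<\xi<0.48$. Since
$$(1-\zeta)\,0.451\ge0.45+\zeta,\qquad(1-\epsilon)^2-(1+2\zeta)\,0.451\ge\tfrac12+\zeta,$$
we obtain $B\le A'$.

Apply it again with $(0,-\epsilon-\Delta,0.501)$, for which $\xi_0<\xi<0.45$. We have $2\epsilon\Delta+\epsilon^2>0.0515$, and so
$$(1-\zeta)\,0.501\ge\tfrac12+\zeta,\qquad(\Delta+\epsilon)^2-(1+2\zeta)\,0.501\ge\Delta^2-0.45+\zeta .$$
Hence $B'\le A$.

**Case 2: $A<B:=U_j[-2\Gamma,4\Gamma^2]$ for some $j\ge3$.** Let $\epsilon=\xi_0/3<0.14$. Apply Lemma 5 to the instance with best mean $\epsilon\Gamma$ and all gaps $\Gamma$. For some $i$,
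$$A':=L[\epsilon\Gamma,\ (1+\zeta)\xi_0\Gamma^2]\ <\ B':=U_i[(\epsilon-1)\Gamma,\ (1-(1-\zeta)\xi_0)\Gamma^2].$$

Apply Lemma 6 with $(\epsilon\Gamma,-2\Gamma,\frac54\xi_0\Gamma^2)$, for which $\xi_0/4\le\xi<0.15$. Since
$$\tfrac54(1-\zeta)\ge1+\zeta,\qquad(2+\epsilon)^2-\tfrac54(1+2\zeta)\xi_0\ge4,$$
we obtain $B\le A'$.

Apply it again with $(0,(\epsilon-1)\Gamma,\frac14\xi_0\Gamma^2)$, for which also $\xi_0/4\le\xi<0.15$. Since
$$\tfrac14(1-\zeta)\xi_0\Gamma^2\ge\tfrac12+\zeta,\qquad(1-\epsilon)^2-\tfrac14(1+2\zeta)\xi_0\ge1-(1-\zeta)\xi_0,$$
we obtain $B'\le A$.

In either case $A<B\le A'<B'\le A$, which is a contradiction. ∎

## C Proof of Theorem 4

### C.1 Soundness

The algorithm cannot stop while some interval equals $\mathbb R$. This rules out stopping in Step 1, and in Step 3 before arm $b$ is pulled.

In Step 4, while the first arm is brought to $Q$ pulls, either it is off track or the other arms all have $P$ pulls. After that, some arm has exactly $Q$ pulls until all have more than $Q$. So a stop in Step 4 uses only the intervals defined for $N>Q$. All of these contain the true means in their interiors, except with probability at most
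$$K\sum_{N\ge1}\frac{2\delta}{8KN^2}<\frac\delta2 .$$

Now suppose that the algorithm stops in Step 3. All arms are on track, and all except $b$ are at their targets. Each interval contains its pilot mean in its interior, so the returned arm is $j$. We claim that
$$w(N_j)^2+w(N_i)^2\le D_i^2\qquad\text{for all }i\ne j.\tag{5}$$
For $i\ne b$, this follows from $r_j^2+r_i^2\le D_i^2$. For $i=b$, separation gives $w(N_b)\le D_b-\gamma w(N_j)$. Since $x:=w(N_j)/D_b\le y$, identity (3) yields (5).

Because the arms are on track, (5) implies
$$\hat\mu_j(N_j)-\hat\mu_i(N_i)\ge D_i\ge\sqrt{2\beta(1/N_j+1/N_i)}\qquad(i\ne j).$$
Take $i$ to be the best arm. For a fixed suboptimal $j$ and fixed counts, the probability that the left side is at least the right side is at most $e^{-\beta}$. A union bound over $j$ and the counts bounds the error probability in Step 3 by $KQ^2e^{-\beta}=\delta/2$. The algorithm is therefore sound.

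### C.2 The Stopping Time and the Interval System

Condition on $\mathcal S$, which takes finitely many values. Let $E$ be the event that $|\hat\mu_i(N)-\mu_i|\le\epsilon/2$ for all $i$ and all $N\ge P$. Then
$$\mathbb P(E^c)\le2K\sum_{N\ge P}e^{-N\epsilon^2/8}=O\big(\Lambda^{1/4}e^{-\Lambda^{1/4}/8}\big).$$

On $E$, for small $\delta$, all arms stay on track, $j=1$, and $|D_i-\Delta_i|\le3\epsilon$. The $r_i$ are positive and continuous in the gaps, and $\beta\sim\Lambda$. The targets are therefore of order $\Lambda$, and Step 3 is executed. At the targets the intervals are separated, because $\gamma r_1+r_i\le D_i$ for sentinel rivals and $\gamma r_1<D_i$ for the other rivals. Hence the algorithm stops in Step 3.

For $N>Q$ and small $\delta$, every half-width is at most $\Delta_{\min}/4$, where $\Delta_{\min}=\min_{i\neq1}\Delta_i$. So
$$\mathbb P(t(\delta)>KN)\le2Ke^{-N\Delta_{\min}^2/32},$$
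which gives $\mathbb E[t(\delta)^2]=O(\Lambda^4)$. By Cauchy–Schwarz, $\mathbb E[t(\delta)\mathbf 1_{E^c}]\to0$. Consequently,
$$\limsup_{\delta\to0}\frac{\mathbb E[t(\delta)\mid\mathcal S]}\Lambda\le\sum_{i=1}^K\frac2{r_i^2},\tag{6}$$
where from now on the $r_i$ are evaluated at $D_i=\Delta_i$.

On $E$, for counts in $[\eta\Lambda-1,\Lambda/\eta]$, the endpoints are uniformly within $o(1)$ of
$$L_i(a,n)=a-\gamma\sqrt{2/n},\qquad U_i(a,n)=a+\mathbf 1\{i\in\mathcal S\}\sqrt{2/n}.$$
The intervals are separated at termination, and are not separated one pull earlier. Multiplying $n_1\in[\eta,1/\eta]$ by $1\pm\eta$ moves $L_1$ by an amount bounded away from zero. Thus (S) and (O) hold for this system, which is symmetric when every arm is a sentinel.

### C.3 Evaluating the Cost

We have $r_1\le\sqrt{v^*}$, with equality if some suboptimal sentinel has $\omega_i\le q$. A rival outside $\mathcal S$ contributes exactly $n_i^*$ to (6). A rival in $\mathcal S$ contributes at most $n_i^*+n_1^*X_i$, where, with $x=\sqrt{v^*}/\Delta_i$, identity (3) gives
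$$X_i=\Big[\frac{x^2}{(1-\gamma x)^2}-\frac{x^2}{1-x^2}\Big]^+=\omega_i\,\frac{(1+\gamma^2)\,x\,(y-x)^+}{(1-\gamma x)^2}.$$
For $x\le y$, both $(1-\gamma x)^2$ and $1-x^2$ are at least $1-y^2$. We also have
$$x(y-x)\le\frac{y^2}4,\qquad x^3(y-x)\le\frac{27y^4}{256},\qquad1+\gamma^2<1.18,\qquad\frac{y^2}{1-y^2}=q .$$
It follows that
$$X_i\le\min\{q\,\omega_i/3,\ q^2/8\}.\tag{7}$$

**Part (a).** By (2), some rival has $\omega_i\le1/\sqrt k=q$, so $r_1=\sqrt{v^*}$. Let $X=\sum_{i\ne1}X_i$. By (7), $8X\le1$ and $3\sqrt k\,X\le\sum_i\omega_i$. Since $T^*=n_1^*(1+\sum_i\omega_i)$, the ratio of (6) to $T^*$ is at most
$$1+\frac X{1+\sum_i\omega_i}\le1+\frac1{8+3\sqrt k}.$$
If all gaps are equal, then every $\omega_i$ equals $q$, and $X=0$.

**Part (b).** By (2), at most $k/4$ rivals have $\omega_i>q=2/\sqrt k$. Together with the best arm, these make up at most $K/2$ arms. The probability that all sentinels lie among them is at most $2^{-|\mathcal S|}\le K^{-2}$.

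Outside that event, $r_1=\sqrt{v^*}$. On it, $r_1\ge y\sqrt{v^*}$, so the best arm contributes at most $n_1^*/y^2=n_1^*(1+1/q)$ to (6).

Each rival is a sentinel with probability $|\mathcal S|/K$. By (7), it then contributes at most $n_i^*(1+q/3)$. Averaging (6) over $\mathcal S$ gives
$$\rho\le1+\frac{|\mathcal S|\,q}{3K}+\frac1{qK^2},$$
which is the stated bound. ∎
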